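# The spatially smoothed C-step can have no fixed point, even for clean Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatially smoothed MRCD estimator is computed by repeating concentration steps until the selected subsets stop changing. This paper determines when such subsets are guaranteed to exist. We assume a connected map with row-normalized symmetric weights, a smoothing parameter below one, nonzero trimming and fixed regularization. A fixed point then exists for every data set exactly when the dimension is at most two, there is no smoothing, or all neighborhoods are pooled equally. From dimension three on, the failure needs no outliers. Take $N$ Gaussian neighborhoods on a map with bounded degrees and comparable weights. Suppose their covariance matrices are close to the target matrix but, after smoothing, differ in shape along a fixed fraction of the edges. As the neighborhood size tends to infinity, the probability that any fixed point exists lies between $e^{-CN}$ and $e^{-cN}$.

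**Keywords:** ssMRCD · C-step · Fixed point · Potential game

## 1 Introduction

Many robust covariance estimators are computed by concentration steps, or C-steps. A C-step fits a location and a covariance matrix to a subset of the data and then selects the observations closest to this fit. For the minimum covariance determinant (MCD) estimator, each step lowers a determinant, so the iteration reaches a fixed point (Rousseeuw and Van Driessen, 1999). Boudt et al. (2020) prove the same for the regularized version, the MRCD.

The spatially smoothed MRCD (ssMRCD) of Puchhammer and Filzmoser (2023) selects one subset in each of several neighborhoods and averages the resulting covariance matrices over space. Their Theorem 5 shows that a C-step lowers the determinant of one neighborhood when the other subsets are held fixed. They point out that this does not cover their algorithm, which updates all subsets and stops when none changes. They support its convergence by simulations and by a heuristic for covariances that vary moderately in space.

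We know of no later proof or disproof of termination. The estimator has since been used for multi-source principal component analysis (Puchhammer et al., 2024). The multi-group method of Puchhammer et al. (2025) has a monotone algorithm, but for a different objective. Yi and Tyler (2026) show that a fixed-point iteration for penalized M-estimators of scatter can fail to converge.

We show that the ssMRCD iteration may have no fixed point to converge to. In that case no starting value, order of updates or tie-breaking rule makes it stop. We characterize the dimensions and symmetric weighting schemes for which this can happen. We also show that it is typical on large maps of bounded degree, for large Gaussian samples whose covariance matrices differ in shape by an arbitrarily small amount.

Several ideas come from elsewhere. The positive result uses a weighted potential in the sense of Monderer and Shapley (1996). Small local obstructions are known to destroy pure equilibria in random games on graphs (Daskalakis et al., 2011; Pei et al., 2026). Here the obstruction must be built from observations, and it must sit on a trimming boundary that depends on the whole sample. We insert it by local modification, in the spirit of the pattern theorem of Kesten (1963). The population calculations adapt those for the MCD (Butler et al., 1993; Cator and Lopuhaä, 2010).

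Section 2 gives the setting and the main results, Section 3 describes the obstruction, and Section 4 treats the default parameter choices. Section 5 concludes. All proofs are in the appendix.

## 2 Methodology

### 2.1 Fixed points of the smoothed C-step

The $p$-variate observations are divided into neighborhoods $a_1,\dots,a_N$ of sizes $n_i$. Fix $\alpha\in[1/2,1)$. A combination $\mathcal H=(H_1,\dots,H_N)$ consists of subsets $H_i\subset a_i$ of size $h_i=\lceil\alpha n_i\rceil\ge2$. Let $m_i$ and $S_i$ be the mean and the sample covariance matrix of $H_i$, with divisor $h_i-1$. Put
$$K_i=\rho_iT+(1-\rho_i)c_\alpha S_i,\qquad \Sigma_i=\sum_jM_{ij}K_j,\qquad M=(1-\lambda)I+\lambda W .$$
Here $T$ is a fixed positive definite target, $\rho_i\in[0,1)$, $c_\alpha>0$ is the consistency factor, and $\lambda\in[0,1)$.

Throughout, $W_{ij}=w_{ij}/\pi_i$, where $w_{ij}=w_{ji}\ge0$, $w_{ii}=0$ and $\pi_i=\sum_jw_{ij}>0$. This includes both schemes proposed for the ssMRCD, inverse distances and common borders. We call the weighted graph $w$ the *map*. It is *$\Delta$-bounded* if all degrees are at most $\Delta$ and all nonzero $w_{ij}$ lie in $[1/\Delta,1]$. After rescaling, any single map is $\Delta$-bounded for some $\Delta$.

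The C-step at $i$ replaces $H_i$ by $h_i$ observations of $a_i$ with the smallest values of
$$d_i(x)=(x-m_i)^\top\Sigma_i^{-1}(x-m_i).$$
We call $\mathcal H$ *stable at $i$* if $H_i$ is already such a set, for some way of breaking ties. A *fixed point* is a combination that is stable at every $i$. The stopping rule of the ssMRCD algorithm can only be met at a fixed point.

### 2.2 Theoretical properties

In low dimension, the one-neighborhood inequality does extend to a termination theorem.

**Theorem 1.** *Let $p\le2$, and let all $K_i$ be positive definite for all subsets. Apply C-steps one neighborhood at a time, always at a neighborhood that is not stable. From any start, a fixed point is reached after finitely many steps.*

The main result concerns $p\ge3$. We write $\|\cdot\|$ for the Frobenius norm and $E^\circ=E-(\operatorname{tr}E/p)I$ for the traceless part of $E$.

**Theorem 2.** *Fix $p\ge3$, $\alpha\in[1/2,1)$, $\rho\in[0,1)$, $\lambda\in(0,1)$, $\Delta\ge1$ and $\gamma>0$. For every sufficiently small $\delta>0$ there are $c,C>0$ with the following property.*

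*Take any $\Delta$-bounded map with $N$ neighborhoods. Let $E_i$ be symmetric matrices with $\|E_i\|\le1$, whose smoothed versions $\bar E_i=\sum_jM_{ij}E_j$ satisfy*
$$\sum_{i<j}w_{ij}\|\bar E_i^\circ-\bar E_j^\circ\|^2\ge\gamma N.\tag{1}$$
*Let $a_i$ consist of $n$ observations from $\mathcal N(\mu_i,I+\delta E_i)$, all independent, and let $T=I$ and $\rho_i=\rho$. Then the event $\mathcal F$ that a fixed point exists satisfies*
$$e^{-CN}\le\liminf_{n\to\infty}P(\mathcal F)\le\limsup_{n\to\infty}P(\mathcal F)\le e^{-cN}.$$

Condition (1) says that the covariance shape still varies over the map after smoothing. The choice $T=I$ is a normalization, since the C-step commutes with a common linear transformation of data and target. Together, the two theorems classify all cases.

**Corollary 3.** *Fix a connected map, $T$, $\alpha\in[1/2,1)$, $\lambda\in[0,1)$ and a common $\rho\in(0,1)$. Every data set has a fixed point if and only if $p\le2$, or $\lambda=0$, or all entries of $M$ equal $1/N$.*

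So for $p\ge3$, termination can be guaranteed only for fully local and fully pooled estimation, the two extremes between which the ssMRCD interpolates.

## 3 The C-step at the trimming boundary

Consider two adjacent neighborhoods, labeled 1 and 2. Suppose each has $h-1$ observations that are clearly selected, and a few candidates competing for the last place. Measure positions from the mean of the $h-1$ observations, and let $x_1,x_2$ be the candidates currently selected. To first order in $1/h$, they lower the distance of a candidate $z$ in neighborhood $i$ by $U_i/h$, where
$$U_i(z;x_1,x_2)=2z^\top G_ix_i+\sum_{j=1}^2\beta_{ij}(z^\top G_ix_j)^2 .$$
Here $G_i$ is a multiple of $\Sigma_i^{-1}$ and $\beta_{ij}$ is a multiple of $M_{ij}$; see (8) below. The two neighborhoods measure their interaction in different metrics. From dimension three on, any difference in shape between the metrics allows candidates for which no choice is stable.

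**Theorem 4.** *Let $p\ge3$, let $G_1,G_2$ be positive definite and not proportional, and let $r_i,\beta_{ij}>0$. There are finite nonempty sets $\mathcal R_i\subset\{z:z^\top G_iz=r_i\}$ and functions $b_i:\mathcal R_i\to\mathbb R$ such that, for every $(x_1,x_2)\in\mathcal R_1\times\mathcal R_2$, some $i$ and some $z\in\mathcal R_i$ satisfy*
$$b_i(z)-U_i(z;x_1,x_2)<b_i(x_i)-U_i(x_i;x_1,x_2).\tag{2}$$

The sets are small rings, and $b_i/h$ is a radial offset. One neighborhood moves along its ring to match the angle of the other, while the other moves to keep a quarter turn between them.

## 4 Example

Arrange $N$ neighborhoods in a cycle with equal weights, where $4$ divides $N$. Let $E$ be symmetric and traceless with $\|E\|=1$, and let the $E_i$ repeat the pattern $E,E,-E,-E$. Then $\bar E_i=(1-\lambda)E_i$, so (1) holds with $\gamma=2(1-\lambda)^2$. For $p\ge3$ and small $\delta$, the probability of having no fixed point tends to one as first $n$ and then $N$ grows. This includes the default $\lambda=1/2$.

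For inverse-distance weights, $\lambda=1/2$ and any fixed $N\ge3$, some column $j$ of $M$ is not constant. Taking $E_j=E$ and all other $E_i=0$ gives (1) for some $\gamma>0$. The probability of having no fixed point then stays bounded away from zero as $n\to\infty$.

The data-driven choice of $\rho_i$ does not remove the problem. The rule of Boudt et al. (2020) returns $\rho_i=0$ if the initial subsets have condition number at most 50 relative to $T$. Take $\alpha=3/4$, equal means, and for $T$ the raw MCD of the pooled data with the same $\alpha$. Given any event of probability $3/4$, a standard normal variable has conditional variance between $0.36$ and $4/3$. For small $\delta$, with probability tending to one, $T$ and all subset covariance matrices therefore have condition number below 4. The rule then gives $\rho_i=0$, the target drops out, and Theorem 2 applies.

## 5 Conclusions

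For symmetric weighting schemes, the C-step inequality for the ssMRCD extends to a termination theorem in dimensions one and two, provided that neighborhoods are updated one at a time. In higher dimensions it does not, except in the two extreme cases. In the Gaussian model of Theorem 2, fixed points are exponentially rare in the number of neighborhoods, and this order is sharp.

The constant $c$ is not explicit and may be very small, so there is no conflict with the published simulations. Inverse-distance weights are not $\Delta$-bounded uniformly in $N$, and for them we obtain only a positive failure probability on each map. Finally, the obstruction acts at scale $1/n$. It shows that an iteration limit or a different stopping rule is necessary. It does not show that a truncated run gives a poor estimate.

## Appendix

### A.1 Proofs of Theorem 1 and Corollary 3

Suppose $\mathcal H$ is not stable at $i$, and mark quantities after the step by a prime. The step strictly lowers the sum of $d_i$ over the subset, and recentering cannot raise it. Hence $\operatorname{tr}\Sigma_i^{-1}(\Sigma_i'-\Sigma_i)<0$. By concavity of $\log\det$, we get $\det\Sigma_i'<\det\Sigma_i$. This is the inequality of Puchhammer and Filzmoser (2023).

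For $p=1$ it shows that $\sum_iK_i$ decreases. For $p=2$, let $[A,B]=\operatorname{tr}A\operatorname{tr}B-\operatorname{tr}AB$, so that $[A,A]=2\det A$. Put
$$\Phi=\sum_{i,j}\pi_iM_{ij}[K_i,K_j].$$
Since $\pi_iM_{ij}$ is symmetric, the terms of $\Phi$ containing $K_i$ add up to $\pi_i$ times
$$M_{ii}[K_i,K_i]+2\sum_{j\ne i}M_{ij}[K_i,K_j].$$
The terms of $2\det\Sigma_i$ containing $K_i$ add up to $M_{ii}$ times the same expression. Thus every step strictly lowers $\Phi$. There are finitely many combinations, so Theorem 1 follows.

For Corollary 3, note that $\sum_i\det\Sigma_i$ decreases at every step if $\lambda=0$ or if all entries of $M$ equal $1/N$. Otherwise some column $j$ of $M$ is not constant, because all diagonal entries of $M$ are equal. Take $E_j$ traceless of norm one and all other $E_i=0$. By connectedness, (1) holds for some $\gamma>0$. For $p\ge3$, Theorem 2 then gives data sets without a fixed point. ∎

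### A.2 Proof of Theorem 4

Let $x_0,y_0$ lie on the two ellipsoids. For tangent vectors $v$ at $x_0$ and $w$ at $y_0$, define
$$B_i(v,w)=(x_0^\top G_iy_0)(v^\top G_iw)+(v^\top G_iy_0)(x_0^\top G_iw).$$
We first find a two-dimensional subspace of each tangent space on which $B_1$ is nondegenerate and $J=B_1^{-1}B_2$ has nonzero, purely imaginary eigenvalues.

This property is unaffected by linear changes of coordinates and by positive rescaling of $G_2$, $x_0$ or $y_0$. So take $G_1=I$, and scale two distinct eigenvalues of $G_2$ to $1\pm d$ with $0<d<1$. On an invariant three-dimensional subspace, in a suitable orthonormal basis,
$$G_2=\begin{pmatrix}1&0&d\\0&\sigma&0\\d&0&1\end{pmatrix},\qquad\sigma>0.$$
Take $x_0=(1,0,0)$ and $y_0=(1,\zeta,0)$. Use the tangent vectors $(0,1,0),(0,0,1)$ at $x_0$ and $(-\sigma\zeta,1,0),(-d,0,1)$ at $y_0$. Then
$$B_1=\begin{pmatrix}1-\sigma\zeta^2&-d\zeta\\0&1\end{pmatrix},\qquad B_2=\begin{pmatrix}\sigma(1-\sigma\zeta^2)&0\\-2d\sigma\zeta&1-d^2\end{pmatrix}.$$
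The choice $\sigma\zeta^2=(\sigma+1-d^2)/(\sigma+1+d^2)\in(0,1)$ gives
$$\det(B_2-zB_1)=(1-\sigma\zeta^2)\big(z^2+\sigma(1-d^2)\big),$$
as required.

Return to the original scale. Then $J^2=-\omega^2I$ for some $\omega>0$. Choose $w_1\ne0$ and $w_2=Jw_1/\omega$, and let $v_1,v_2$ be the dual basis under $B_1$. Put $v(s)=v_1\cos s+v_2\sin s$ and $w(t)=w_1\cos t+w_2\sin t$. Then
$$B_1(\dot v(s),w(t))=\sin(t-s),\qquad B_2(v(s),\dot w(t))=-\omega\cos(t-s).$$
Let $x(s)$ and $y(t)$ be the radial projections of $x_0+\eta v(s)$ and $y_0+\eta w(t)$ onto the ellipsoids. Projection changes these curves by $O(\eta^2)$ in $C^1$. Set
$$b_1(z)=\beta_{12}(z^\top G_1y_0)^2,\qquad b_2(z)=\beta_{21}(z^\top G_2x_0)^2.$$

Fix $(x_1,x_2)=(x(s),y(t))$, and differentiate $U_i-b_i$ in $z$ along the $i$-th curve at $z=x_i$. The two terms containing $z^\top G_ix_i$ contribute zero, because the curve lies on the ellipsoid. For $i=1$ and $i=2$ the derivatives are therefore
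$$2\beta_{12}\eta^2\sin(t-s)+O(\eta^3)\qquad\text{and}\qquad-2\beta_{21}\omega\eta^2\cos(t-s)+O(\eta^3).$$
For a small fixed $\eta$, the larger absolute value is bounded away from zero, uniformly in $(s,t)$. Second derivatives are bounded. Let $\mathcal R_i$ be the image of a sufficiently fine, equally spaced grid of angles. Then, for one $i$, a grid point next to $x_i$ satisfies (2). ∎

### A.3 The population equations

The rest of the appendix proves Theorem 2. By translating each neighborhood we may assume $\mu_i=0$. Put $\Gamma_i=I+\delta E_i$ and $h=\lceil\alpha n\rceil$.

Constants $c,C,K_1,K_2,K_3$ never depend on $n$, the map or the $E_i$. In this subsection they do not depend on $\delta$ either. The parameters introduced below are chosen in the order $A,\varepsilon,\delta,k_0,\Lambda$. The size $n$ is taken large last, for a fixed map.

Let $q$ be the $\alpha$-quantile of $\chi^2_p$, and let $f$ be the $\chi_p^2$ density at $q$. Let $s_\alpha I$ be the covariance matrix of $\mathcal N(0,I)$ given $|x|^2\le q$. For $\theta=(m,S)$ define
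$$\beta=\frac{(1-\rho)c_\alpha}{\rho+(1-\rho)c_\alpha s_\alpha},\qquad G(S)=\big(I+\beta(S-s_\alpha I)\big)^{-1},\qquad Q_\theta(x)=(x-m)^\top G(S)(x-m).$$
For a family $\theta_i=(m_i,S_i)$, write $\bar\theta_i=(m_i,\bar S_i)$ with $\bar S_i=\sum_jM_{ij}S_j$. Then $d_i$ is a constant multiple of $Q_{\bar\theta_i}$. At $\theta_0=(0,s_\alpha I)$ we have $Q_{\theta_0}(x)=|x|^2$.

For a parameter increment $u=(a,D)$, use the Euclidean norm $|u|^2=2|a|^2+\beta\|D\|^2$, and put $g_u(x)=2a^\top x+\beta x^\top D^\circ x$. Let $\nu$ be the uniform law on the sphere $|x|^2=q$. Then $\int g_u\,d\nu=0$, and
$$\frac f\alpha\int g_u^2\,d\nu=2\kappa_1|a|^2+\beta\kappa_2\|D^\circ\|^2\le\kappa_0|u|^2,\tag{3}$$
where
$$\kappa_1=\frac{2fq}{\alpha p},\qquad\kappa_2=\frac{2\beta fq^2}{\alpha p(p+2)},\qquad\kappa_0=\max(\kappa_1,\kappa_2).$$
On $(0,q)$ the $\chi^2_p$ density exceeds $f\,(t/q)^{p/2-1}$. Integrating against $1$ and $t$ gives $\alpha>2fq/p$ and $\alpha ps_\alpha>2fq^2/(p+2)$. Since $\beta s_\alpha\le1$, it follows that $\kappa_0<1$.

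Fix $\kappa\in(\kappa_0,1)$, and define the stochastic matrix $R=(1-\sqrt\kappa)(I-\sqrt\kappa M)^{-1}$.

**Lemma 5.** *If $e_i\ge0$ and $|u_i|\le\kappa|\bar u_i|+e_i$ for all $i$, then $|u_i|+|\bar u_i|\le C(Re)_i$. Moreover, $\sum_i(Re)_i\le\Delta^2\sum_ie_i$.*

*Proof.* Let $y_i$ and $z_i$ be the norms of the location and scatter parts of $u_i$. Then $|\bar u_i|^2\le y_i^2+(Mz)_i^2$. By convexity of the square,
$$(1-\kappa)y_i^2+z_i^2\le\kappa(Mz)_i^2+e_i^2/(1-\kappa).$$
Hence $z\le\sqrt\kappa Mz+Ce$ and $y\le C(Mz+e)$ entrywise. The first inequality gives $z\le CRe$. Since $MR\le CR$ and $I\le CR$ entrywise, the first claim follows. The second follows from $\pi^\top R=\pi^\top$ and $1/\Delta\le\pi_i\le\Delta$. ∎

Let $r_\Gamma(\theta)$ be the $\alpha$-quantile of $Q_\theta$ under $\mathcal N(0,\Gamma)$. Let $\Psi_\Gamma(\theta)$ be the mean and covariance of this law given $Q_\theta\le r_\Gamma(\theta)$. Both maps are smooth, by a change of variables to the unit ball and the implicit function theorem.

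At $(\Gamma,\theta)=(I,\theta_0)$, an increment $u=(a,D)$ moves the boundary to $|x|^2=q+g_u(x)$, to first order. The derivative of $\Psi$ in this direction is therefore $(\kappa_1a,\kappa_2D^\circ)$. Differentiating the density shows that an increment $E$ of $\Gamma$ changes the traceless scatter part by $\kappa_3E^\circ$, where $\kappa_3=\mathbb E(|x|^4\mid|x|^2\le q)/(p(p+2))>0$.

For an edge $e$, let $N[e]$ consist of its endpoints and all their neighbors.

**Lemma 6.** *For small $\delta$, the system $\theta_i=\Psi_{\Gamma_i}(\bar\theta_i)$ has a unique solution $\theta^*$. It satisfies $m_i^*=0$ and $|\theta_i^*-\theta_0|\le C\delta$.*

*Put $G_i^*=G(\bar S_i^*)$ and $Y_i=pG_i^*/\operatorname{tr}G_i^*$. There is a set $\mathcal E$ of at least $cN$ edges $e=\{i,j\}$ with $\|Y_i-Y_j\|\ge c\delta$ and pairwise disjoint sets $N[e]$.*

*Proof.* The conditional densities are at most $1/\alpha$ times a Gaussian density. So, for $\|\Gamma-I\|\le1/2$, all values of $\Psi_\Gamma$ lie in a set $\Theta=\{|m|\le C,\ C^{-1}I\preceq S\preceq CI\}$. Brouwer's theorem gives a solution.

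On an ellipsoid centered at $m\ne0$, reflection in $m$ shows that $m^\top\Gamma^{-1}(x-m)$ has negative conditional mean. So every solution has $m_i=0$.

Next let $\Gamma=I$ and $G(S)^{-1}=\operatorname{diag}(\sigma_k)$. The scatter part $S'$ of $\Psi_I(0,S)$ is diagonal. If $\sigma_k\ge\sigma_l$, then $S'_{kk}\ge S'_{ll}$, because exchanging these two coordinates keeps a point with $|x_k|<|x_l|$ inside the ellipsoid. In the coordinates $y_k=x_k/\sqrt{\sigma_k}$, the ellipsoid is a ball and the density is proportional to $\exp(-\sum_k\sigma_ky_k^2/2)$. The same exchange now gives $S'_{kk}/\sigma_k<S'_{ll}/\sigma_l$ when $\sigma_k>\sigma_l$. Thus the condition numbers satisfy
$$\operatorname{cond}S'<\operatorname{cond}G(S)\le\operatorname{cond}S$$
unless $S$ is scalar, in which case $S'=s_\alpha I$.

Fix $\eta>0$. By compactness, for all $\Gamma$ sufficiently close to $I$ and all $(0,S)\in\Theta$, the scatter part of $\Psi_\Gamma(0,S)$ has condition number below $\max(\operatorname{cond}S,1+\eta)$. Averaging does not increase the largest condition number. So every solution has $\max_i\operatorname{cond}S_i<1+\eta$.

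For small $\eta$ and $\delta$, the equations then place all $\theta_i$ and $\bar\theta_i$ in a ball around $\theta_0$ on which the $\Psi_{\Gamma_i}$ are $\kappa$-Lipschitz. Lemma 5 gives uniqueness and the bound $C\delta$.

Taylor expansion of the equations, followed by multiplication with $M$, gives
$$\kappa_3\delta\bar E^\circ=(I-\kappa_2M)\bar S^{*\circ}+O(\delta^2)$$
at every neighborhood. Also $Y_i=I-\beta\bar S_i^{*\circ}+O(\delta^2)$. The quadratic form in (1) is that of $I-W$ in $\ell^2(\pi)$. It is not increased by $M$, which is self-adjoint there, commutes with $W$ and has spectrum in $[-1,1]$. Hence (1) implies
$$\sum_{i<j}w_{ij}\|Y_i-Y_j\|^2\ge c\delta^2N.$$
There are at most $\Delta N$ edges, and each contributes at most $C\delta^2$. So at least $cN$ edges have $\|Y_i-Y_j\|\ge c\delta$. Since degrees are bounded, a greedy choice retains a fixed fraction of them with disjoint $N[e]$. ∎

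Write $r_i^*=r_{\Gamma_i}(\bar\theta_i^*)$.

### A.4 Near-fixed points

Let $\psi(x)$ be the vector of all $p_*=(p+1)(p+2)/2$ monomials of degree at most two. The pair $(\theta,r)$ also has $p_*$ coordinates.

A *cut by $\vartheta$* is a set of $h$ observations of a neighborhood with the smallest values of $Q_\vartheta$. Its *level* $r$ is the largest selected value. A *modification* of the sample changes each neighborhood in two ways. It *dilates* some observations by the factor $1+\Lambda/n$, and it *relocates* at most $k_0$ others to points with $|x|^2\le4q$. The unchanged sample counts as a modification.

By the law of large numbers, uniform over slabs, the following holds with probability tending to one. In each neighborhood $\sum_k|x_k|^2\le2pn$, and each slab of a certain fixed width contains at most $\alpha n/4$ observations. We work on this event.

For large $n$, any modification then has $\sum_k|x_k'|^2\le3pn$ and at most $2h/3$ points in each such slab. So the moments of all its $h$-subsets lie in $\Theta$, enlarged if necessary, and a fixed ball contains more than $h$ of its points. Consequently there is a fixed centered ball $\mathbb B\supset\{|x|^2\le4q\}$ that contains the ellipsoid $\{Q_\vartheta\le r\}$ of every cut with $\vartheta$ close to $\Theta$.

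Fix $A$ so that changing the positions or weights of at most $p_*$ observations per neighborhood, within $\mathbb B$ and keeping total weight $h$, moves each $\bar\theta_i$ by at most $A/n$. Call $\mathcal H$ a *near-fixed point* if each $H_i$ is a cut by some $\vartheta_i$ with $|\vartheta_i-\bar\theta_i(\mathcal H)|\le A/n$.

**Lemma 7.** *There are $K_1$ and events $\Omega_n$ of probability at least $1-e^{-N}/2-o(1)$ on which the following holds. For fixed $\Lambda,k_0$ and large $n$, every near-fixed point of every modification satisfies*
$$\sum_i\big(|\theta_i-\theta_i^*|+|r_i-r_i^*|\big)\le K_1N/\sqrt n.$$

*Proof.* For neighborhood $i$ put
$$Z_i=1+n^{-1/2}\sup_{\mathsf E}\Big|\sum_k\psi(x_k)1_{\mathsf E}(x_k)-n\,\mathbb E\,\psi1_{\mathsf E}\Big|,$$
where $\mathsf E$ ranges over the ellipsoids in $2\mathbb B$. The coordinates of $\psi1_{\mathsf E}$ form bounded VC classes, so $\mathbb EZ_i\le C$ (van der Vaart and Wellner, 1996, Section 2.14). The bounded differences inequality gives $\mathbb Ee^{Z_i}\le C$. By independence, $\sum_iZ_i\le CN$ with probability at least $1-e^{-N}/2$. Let $\Omega_n$ be the intersection with the event above.

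Apart from relocated observations, a cut of a modification differs from $\{k:Q_\vartheta(x_k)\le r\}$ only where $|Q_\vartheta(x_k)-r|\le C\Lambda/n$. For large $n$ there are at most $3\sqrt nZ_i$ such indices. Therefore
$$|\theta_i-\Psi_{\Gamma_i}(\bar\theta_i)|+|r_i-r_{\Gamma_i}(\bar\theta_i)|\le CZ_i/\sqrt n.$$
By compactness and the uniqueness in Lemma 6, these $\theta$ tend uniformly to $\theta^*$. They thus enter the region where $\Psi$ is $\kappa$-Lipschitz, and Lemma 5 applies. ∎

Next we control the observations near the boundary of a cut. Fix a small $\varepsilon>0$. Partition the sphere $|x|^2=q$ into finitely many cells $U$ of positive measure and diameter at most $\varepsilon$, and choose $y_U\in U$. Let $U(k)$ be the cell in the direction of $x_k$.

Given $(\vartheta,r)$, put $\xi_k=n(Q_\vartheta(x_k)-r)$. The *roughness* at $(\vartheta,r)$ is the least $L\ge1$ such that
$$\Big|\#\{k:U(k)=U,\ \xi_k\in J\}-f\nu(U)|J|\Big|\le\nu(U)(\varepsilon t+L)\tag{4}$$
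for all cells $U$, all $t\le n^{2/3}$ and all intervals $J\subset[-t,t]$.

**Lemma 8.** *For small $\delta$, there are $K_2$ and events $\mathcal G\subset\Omega_n$ of probability at least $1-e^{-N}-o(1)$ on which the following holds. For every near-fixed point of the original sample, the roughnesses $L_i$ at $(\vartheta_i,r_i)$ satisfy $\sum_iL_i\le K_2N$.*

*Proof.* Round each $(\theta_i,r_i)$ to the lattice $n^{-1}\mathbb Z^{p_*}$. By Lemma 7, the total distance of the rounded family from $(\theta_i^*,r_i^*)_i$ is at most $(K_1+1)N/\sqrt n$. Summing $\exp(-\sqrt n\cdot\text{total distance})$ over the lattice shows that there are at most $(Cn^{p_*/2})^N$ such families.

Fix one of them. Smoothing it gives a deterministic ellipsoid $\mathsf E_i$ for each neighborhood. Let $\tilde L_i$ be the roughness there, defined with the range $t\le2n^{2/3}$. Put $V_i=\sum_k\psi(x_k)1_{\mathsf E_i}(x_k)$. Let $v_i$ be the sum of $\psi$ over an $h$-set having the rounded moments; this vector is deterministic. If a near-fixed point rounds to this family, the relevant values $\xi_k$ change by at most $C$. Hence
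$$L_i\le\tilde L_i+C,\qquad|V_i-v_i|\le C\tilde L_i.\tag{5}$$

The joint density of the direction and of $Q_\vartheta(x)$, relative to $\nu\otimes dt$, is continuous in all parameters. It equals $f$ at $\Gamma=I$, $\vartheta=\theta_0$ and level $q$. For small $\delta$ and large $n$, the binomial count in (4) therefore has mean within $\nu(U)\varepsilon t/2$ of $f\nu(U)|J|$. By Bernstein's inequality, it deviates from its mean by more than $\nu(U)(\varepsilon t+\ell)/2$ with probability at most $2e^{-c(t+\ell)}$. Sum over cells, integers $t$ and intervals with integer endpoints. Passing to general intervals costs an additive constant in $L$. Thus $P(\tilde L_i>\ell)\le Ce^{-c\ell}$.

Now condition on the labels and positions of the observations in the shell $|\xi|\le2n^{2/3}$. These determine $\tilde L_i$. The remaining summands of $V_i$ are independent, identically distributed and bounded. Their covariance matrix is at least $cI$. Indeed, no nonzero polynomial times $1_{\mathsf E_i}$ is almost surely constant, the parameters range over a compact set, and the shell has vanishing probability. So their characteristic function has modulus at most $e^{-c|z|^2}$ for $|z|\le c$.

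Esseen's inequality (Esseen, 1968; Tao and Vu, 2006) states that a random vector $V\in\mathbb R^{p_*}$ satisfies
$$\sup_vP(|V-v|\le\ell)\le C(\ell+1/\eta)^{p_*}\int_{|z|\le\eta}|\mathbb Ee^{\mathrm iz^\top V}|\,dz\qquad(\ell,\eta>0).$$
If at least $n/2$ observations lie off the shell, the second event in (5) therefore has conditional probability at most $C\tilde L_i^{p_*}n^{-p_*/2}$. Otherwise $\tilde L_i\ge n/4$, and this bound is trivial. With the tail estimate, we obtain for a small $c$
$$\mathbb E\big[e^{c\tilde L_i}1\{|V_i-v_i|\le C\tilde L_i\}\big]\le Cn^{-p_*/2}.$$
Use independence across neighborhoods, Markov's inequality and a union bound over lattice families. The powers of $n$ cancel, and the exceptional probability is at most $C^Ne^{-cK_2N}$. This is at most $e^{-N}/2$ for large $K_2$. ∎

### A.5 Stability under modification

**Lemma 9.** *Let $\varepsilon$ and then $\delta$ be small enough. On $\mathcal G$, let $\mathcal H$ be a near-fixed point with parameters $(\vartheta_i,r_i)$ and roughnesses $L=(L_i)$. Consider a modification that dilates no selected observation. Suppose that in each neighborhood it dilates either none or all of the unselected observations that are not relocated.*

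*For large $n$, every near-fixed point $\mathcal H'$ of the modification satisfies*
$$n|\vartheta_i'-\vartheta_i|\le C(RL)_i .$$
*Moreover, every index in $H_i\triangle H_i'$ that is not relocated has $|\xi_k|\le C(RL)_i$. The constant $C$ does not depend on $\Lambda$.*

*Proof.* Fix a neighborhood and drop its index. Set $\Lambda=0$ if it is not dilated. Put
$$u=n(\vartheta'-\vartheta)=(a,D),\qquad\ell=L+k_0,\qquad e=\varepsilon|u|+\ell.$$
By Lemmas 6 and 7, $|u|=o(n^{2/3})$, all location parameters tend to zero, and $(\vartheta,r)$ is within $\varepsilon$ of $(\theta_0,q)$. Below, $O(\cdot)$ hides constants depending only on $p,\alpha,\rho$. Call an index *ordinary* if it is not relocated. The added set $\mathcal A=H'\setminus H$ and the dropped set $\mathcal D=H\setminus H'$ have equal size.

*Step 1: only points near the boundary change.* For ordinary $k$ with $x_k\in\mathbb B$, Taylor's formula gives
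$$n\big(Q_{\vartheta'}(x_k')-r\big)=\xi_k+2\Lambda Q_\vartheta(x_k)1\{k\notin H\}+O(|u|+1).$$
Let $t=C_1(|u|+\ell)$, where $C_1$ is large and depends only on $p,\alpha,\rho$. We assume $\varepsilon\le f/4$.

Suppose an ordinary index with $\xi_k<-t$ were dropped. Then no ordinary index would be added, and all ordinary indices with $-t/2\le\xi<0$ would be dropped. By (4) there are at least $ft/2-\varepsilon t-\ell>k_0$ of these, contradicting $|\mathcal A|=|\mathcal D|$.

Likewise, suppose an ordinary index with $\xi_k>t$ were added. Then none would be dropped and all with $0<\xi\le t/2$ would be added, which is again impossible. So all ordinary changes have $|\xi_k|\le t$.

*Step 2: the dilation causes few extra changes.* For ordinary $k$ with $|\xi_k|\le t$, the point $x_k$ is within $O(\varepsilon)$ of $y_{U(k)}$. Writing $g_k=g_u(y_{U(k)})$, we get
$$n\big(Q_{\vartheta'}(x_k')-r'\big)=\xi_k-g_k-b_\pm+O(\varepsilon|u|+1).$$
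Here $b_-=n(r'-r)+\beta q\operatorname{tr}D/p$ applies to $k\in H$, and $b_+=b_--2\Lambda r\le b_-$ applies to $k\notin H$. Define
$$\mathcal S_+(b)=\{k:0<\xi_k\le\min(t,g_k+b)\},\qquad\mathcal S_-(b)=\{k:\max(-t,g_k+b)\le\xi_k<0\}.$$
The first set increases with $b$ and the second decreases. By (4), $\mathcal A$ and $\mathcal D$ agree with $\mathcal S_+(b_+)$ and $\mathcal S_-(b_-)$ up to $O(e)$ indices. Since $|g_k|\le t$ and $\int g_u\,d\nu=0$, we also have $|\mathcal S_+(0)|=|\mathcal S_-(0)|+O(e)$.

If $b_+\le0$, then $\mathcal S_+(b_+)\subset\mathcal S_+(0)$. If $b_+>0$, then $b_->0$, and
$$|\mathcal S_+(b_+)|=|\mathcal S_-(b_-)|+O(e)\le|\mathcal S_+(0)|+O(e).$$
In both cases, all but $O(e)$ indices of $\mathcal A$ lie in $\mathcal S_+(0)$. Symmetrically, all but $O(e)$ indices of $\mathcal D$ lie in $\mathcal S_-(0)$.

*Step 3: contraction.* For any unit parameter vector $v$,
$$n\langle\theta'-\theta,v\rangle=\frac1\alpha\Big(\sum_{k\in\mathcal A}-\sum_{k\in\mathcal D}\Big)g_v(y_{U(k)})+O(e).$$
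To see this, note that the trace term cancels because $|\mathcal A|=|\mathcal D|$. Each of the $O(t)$ ordinary changes contributes an error $O(\varepsilon)$, and relocations contribute $O(k_0)$. Centering the covariance matrix contributes $o(t)$, because both means tend to zero.

By Step 2, (4), the Cauchy–Schwarz inequality and (3), the right side is at most
$$\frac f\alpha\int|g_u||g_v|\,d\nu+O(e)\le\big(\kappa_0+O(\varepsilon)\big)|u|+O(\ell).$$
Choose $\varepsilon$ so that the coefficient of $|u|$ is at most $\kappa$. Since $|u|\le n|\bar\theta'-\bar\theta|+2A$, every neighborhood satisfies
$$n|\theta_i'-\theta_i|\le\kappa n|\bar\theta_i'-\bar\theta_i|+CL_i.$$
Lemma 5 gives the first claim, and Step 1 gives the second. ∎

### A.6 Proof of Theorem 2

We use three elementary facts about the cuts in Lemma 9. First, dilation opens a gap. The center of $\vartheta$ tends to zero and $r\ge3q/4$, so every unselected $x$ satisfies
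$$Q_\vartheta\big((1+\Lambda/n)x\big)\ge Q_\vartheta(x)+\frac{2\Lambda}n\Big(Q_\vartheta(x)-o(1)\sqrt{Q_\vartheta(x)}\Big)\ge r+\frac{\Lambda q}n.\tag{6}$$
Second, for $\vartheta,\vartheta'$ near $\theta_0$ and all $x$,
$$|Q_{\vartheta'}(x)-Q_\vartheta(x)|\le C|\vartheta'-\vartheta|\,(1+Q_\vartheta(x)).\tag{7}$$
Third, dilating within one neighborhood has Jacobian at least one. It lowers the joint density by a factor of at most $e^{C\Lambda}$, since $\sum_k|x_k|^2\le2pn$.

Whenever several combinations are available below, we take the first in a fixed order.

**Lower bound.** Allow fractional subsets, given by weights in $[0,1]$ with sum $h$. Their moments are nondegenerate by the slab condition. The C-step minimizes a linear function of the new weights, with coefficients continuous in the old ones. Kakutani's theorem therefore gives a fractional fixed point.

In each neighborhood, the fractional weights sit on the boundary of one ellipsoid. Almost surely, fewer than $p_*$ observations of a neighborhood lie on any quadric. Rounding these weights gives a near-fixed point $\mathcal H$.

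On $\mathcal G$, dilate all unselected observations. For a large constant $\Lambda$, (6) and (7) make $\mathcal H$ a fixed point of the new sample. By Lemma 9 and (4), all fixed points of the new sample agree with $\mathcal H$ outside fixed index sets of sizes at most $C(RL)_i$. By Lemmas 5 and 8, there are at most $e^{CN}$ of them.

Each preimage of the new sample is determined by its combination $\mathcal H$. So this piecewise linear map from $\mathcal G$ to $\mathcal F$ is at most $e^{CN}$-to-one. A change of variables gives $P(\mathcal F)\ge e^{-CN}P(\mathcal G)$, which proves the lower bound.

**Upper bound.** We show that rings can be inserted at many edges, at bounded cost per edge, and that different sets of edges lead to disjoint events.

*Choice of rings.* For $e\in\mathcal E$, label the endpoints 1 and 2. By Lemma 6, the parameters $(G_i^*,r_i^*,\beta M_{ij})_{i,j\le2}$ satisfy the hypotheses of Theorem 4. They lie in a compact set of such parameters that does not depend on the map.

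The inequalities (2) are strict and finite in number. So each parameter point has an open neighborhood and a small $\tau>0$ with two properties throughout that neighborhood:

- The inequalities hold with margin $\tau$ when ring points and values of $b_i$ are changed by at most $\tau$.
- The ellipsoids pass within $\tau/2$ of their ring points.

Take a finite subcover, and assign one pair of rings to each $e$ accordingly. The ring sizes are at most a constant $k_0$, the $b_i$ are bounded, and $\tau$ is bounded below.

*Quiet edges.* On $\mathcal F\cap\mathcal G$, take a fixed point $\mathcal H$, with $\vartheta_i=\bar\theta_i$. Call $e\in\mathcal E$ *quiet* if $(RL)_i\le K_3$ for all $i\in N[e]$. By Lemmas 5, 6 and 8, at least half of the edges in $\mathcal E$ are quiet when $K_3$ is large. For nonempty $F\subset\mathcal E$, let $\mathcal G_F$ be the part of $\mathcal F\cap\mathcal G$ on which all edges of $F$ are quiet.

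*Insertion.* On $\mathcal G_F$, do the following for each $e\in F$. At each endpoint $i$, choose one selected index and an ordered list of $|\mathcal R_i|-1$ distinct unselected indices, uniformly at random. Assign them in order to the points of $\mathcal R_i$.

Call the remaining $h-1$ selected observations the *core*, and let $m_i^0$ be their mean. Let $G_i^0$ be the matrix $G(\bar S_i)$ obtained when both cores are completed by a point at their own mean. Relocate the observation assigned to $z\in\mathcal R_i$ to $m_i^0+\tilde z$, where $\tilde z$ is uniform on the set
$$|\tilde z-z|\le\tau,\qquad\Big|h\Big(\tilde z^\top G_i^0\tilde z-r_i-\frac{\Lambda q}{2n}\Big)-b_i(z)\Big|\le\tau.$$
For large $n$ this set has volume at least $c/n$, since $(G_i^0,r_i)\to(G_i^*,r_i^*)$. Finally, dilate all other unselected observations in every neighborhood of $N[e]$.

At an endpoint, $n(Q_{\vartheta_i}-r_i)$ is now at most $0$ on the core, within a constant of $\Lambda q/2$ on the ring, and at least $\Lambda q$ elsewhere. By Lemma 9, every near-fixed point of the new sample has $n|\vartheta_i'-\vartheta_i|\le CK_3$ on $N[e]$. None of these constants depends on $\Lambda$.

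Choose $\Lambda$ so large that, by (7), every such $\vartheta_i'$ preserves the strict order of the three groups. We also require it to preserve the gap (6) in the rest of $N[e]$. Every near-fixed point then selects the core and one ring point at each endpoint, and agrees with $\mathcal H$ elsewhere on $N[e]$.

*The inserted rings are never stable.* Suppose the selected ring points are $m_j^0+x_j$ for $j=1,2$. Compared with completing the core by its mean, this adds $x_j/h$ to the mean and $x_jx_j^\top/h$ to $S_j$. Expanding the inverse matrix gives
$$Q_{\bar\theta_i'}(m_i^0+\tilde z)=\tilde z^\top G_i^0\tilde z-\frac1hU_i(\tilde z;x_1,x_2)+O(h^{-2}),\tag{8}$$
where $U_i$ is formed with $G_i^0$ and $\beta_{ij}=\beta M_{ij}$. By (2), at one endpoint an unselected ring point is strictly closer than the selected one. The new sample therefore has the following property.

(a) For each $e\in F$, no near-fixed point is stable throughout $N[e]$.

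Now cut the new sample by the old parameters $\vartheta_i$, keeping $H_i$ in unmodified neighborhoods. This replaces one selected observation at each endpoint. It moves $\bar\theta_i$ by at most $A/n$, and only inside the sets $N[e]$. So the new sample also has the following property.

(b) Some near-fixed point is stable at every $i$ outside $\bigcup_{e\in F}N[e]$.

Let $\mathcal B_F$ be the set of all samples satisfying (a) and (b), so that $\mathcal B_\emptyset=\mathcal F$. These events are pairwise disjoint. Indeed, if $e\in F\setminus F'$, then (b) for $F'$ contradicts (a) for $F$, because the sets $N[e]$ are disjoint.

*The cost of insertion.* Given $F$, the new sample determines which indices were relocated and which were dilated. To see this, suppose it arises in two ways from $\mathcal G_F$. The old parameters of the second way cut out a near-fixed point, as in (b). They therefore order the core, ring and dilated points of the first way strictly. They order the groups of the second way strictly as well. The group sizes agree, so the groups coincide. The same argument applies to the two groups in the other neighborhoods of $N[e]$.

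For a ring of size $k$, at most $k!$ assignments of indices remain. Each has probability at most $(C/n)^k$, and the new positions have conditional density at most $(Cn)^k$. Integrate out the old positions of the relocated observations. The Gaussian density is bounded below at their new positions, and at most $2(\Delta+1)$ neighborhoods per edge are dilated.

Hence, restricted to $\mathcal G_F$, the law of the new sample has density at most $C^{|F|}$ times the original Gaussian density. It follows that
$$P(\mathcal B_F)\ge c^{|F|}P(\mathcal G_F).$$

*Summation.* At least $|\mathcal E|/2$ edges are quiet on $\mathcal F\cap\mathcal G$. Summing over the disjoint events gives
$$1\ge P(\mathcal F)+\sum_{F\ne\emptyset}c^{|F|}P(\mathcal G_F)\ge P(\mathcal F\setminus\mathcal G)+(1+c)^{|\mathcal E|/2}P(\mathcal F\cap\mathcal G).$$
With $z=(1+c)^{-|\mathcal E|/2}$, this yields $P(\mathcal F)\le z+(1-z)P(\mathcal G^c)$. By Lemmas 6 and 8, there is $c'>0$ with
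$$\limsup_{n\to\infty}P(\mathcal F)\le1-(1-e^{-c'N})(1-e^{-N}).$$
The right side is bounded away from one and decays exponentially in $N$. It is therefore at most $e^{-cN}$ for a suitable $c>0$. ∎
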